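# The missing inequalities of gradient ascent: completeness and undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether first-order coarse correlated equilibria account for all time-average guarantees of projected gradient ascent, and whether these guarantees can be computed. The first answer is positive. Suppose that some players run gradient ascent with a common step size on arbitrary compact convex sets, while the others play adversarially. Every asymptotic bound which holds for all initial conditions and all no-regret step sizes is then certified, up to arbitrarily small slack, by a polynomial Lyapunov function whose gradient is tangent to the action set. In normal-form games, the best bound is the limit of an explicit hierarchy of linear programs.

The second answer is negative, even for two players and a fixed number of actions. From any Turing machine we construct a rational bimatrix game whose unique Nash equilibrium is pure and strict. If the machine halts, gradient ascent reaches this equilibrium from every initial condition. Otherwise, some trajectory of the gradient dynamics never uses either equilibrium action. Global convergence to a strict equilibrium is therefore equivalent to the halting problem. Moreover, the price of anarchy of gradient ascent cannot be approximated within any constant factor, and no finite system of polynomial inequalities with rational coefficients describes its outcomes, even approximately.

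## 1 Introduction

This paper concerns the set of outcomes that gradient ascent can produce in a game. For no-regret learning as a whole, the corresponding set is the polytope of coarse correlated equilibria (CCE), and worst-case performance is the value of a linear program. Ahunbay [Ahu24] observed that this polytope is too large to explain the behaviour of gradient ascent, and called the search for the remaining constraints the *missing inequalities problem*. Three questions arise from it.

**Have all the inequalities been found?** Let $g$ collect the learners' utility gradients. If the gradient of a function $h$ is tangent to their action set, then time-average play asymptotically satisfies $\mathbb E\langle\nabla h,g\rangle\le 0$ [Ahu24, AB25, CDL+25]. A distribution satisfying all these constraints is a *local CCE*. It is known which individual strategy modifications gradient ascent has no regret against. This leaves open whether the resulting constraints imply every true bound on time-average play, which is the *dual closure* question of [Ahu24, Section 8].

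**Can proofs be found systematically?** A performance bound for local CCE is proved by exhibiting a suitable $h$. Quadratic functions lead to a linear program [AB25], and the analysis of first-price auctions in [AZL26] uses cubic ones. A general method, possibly a semidefinite hierarchy, is asked for in [Ahu24].

**Does the search end?** One might hope that for games of a given size, some finite family of constraints describes the outcomes, at least approximately. Worst-case analysis of gradient ascent would then be a finite optimisation problem, as it is for Nash and correlated equilibria.

### 1.1 Our results & contributions

Consider gradient ascent with step size $\eta$ over $T$ periods. Its usual bound on average regret vanishes exactly when $\eta\to0$ and $\eta T\to\infty$. We call a sequence of plays *admissible* if it has these two properties. Formal definitions are in Section 2.

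**Theorem 1.1 (Completeness).** *Suppose that the learners have compact convex action sets and Lipschitz utility gradients, and that the other players choose arbitrarily from compact sets. For a continuous function $q$ of the action profile and $\gamma\in\mathbb R$, the following are equivalent.*

*(a) Along every admissible sequence of plays, the time average of $q$ has limit inferior at least $\gamma$.*

*(b) Every local CCE $\sigma$ satisfies $\mathbb E_\sigma[q]\ge\gamma$.*

*(c) For every $\gamma'<\gamma$, there is a tangential polynomial $h$ in the learners' actions such that $\gamma'-\langle\nabla h,g\rangle\le q$ everywhere.*

Thus the local CCE form exactly the closed convex hull of the limiting distributions of play. In self-play they are the invariant measures of the gradient dynamics (Corollary 3.3). In normal-form games, the best bound on a polynomial $q$ is the limit of a hierarchy of linear programs (Corollary 3.6).

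The dual closure question was posed for particular step sizes, such as $\eta=1/\sqrt T$. For this choice it fails with exact gradients (Example 3.4), and holds once vanishing gradient errors are allowed (Proposition 3.5).

Our main result shows that one cannot tell how far the hierarchy is from its limit.

**Theorem 1.2 (Undecidability).** *There are constants $n_1,n_2$ and an algorithm which, given a Turing machine $M$, outputs an $n_1\times n_2$ bimatrix game with rational payoffs. The only Nash equilibrium of this game is a strict pure profile $\mathsf e=(\mathsf e_1,\mathsf e_2)$, and the following hold.*

1. *If $M$ halts on the empty input, then the point mass at $\mathsf e$ is the only local CCE, and every trajectory of the gradient dynamics reaches $\mathsf e$ in finite time. There are $\eta_0,\tau_0>0$ such that projected gradient ascent, from any initial profile and with any common step sizes $\eta_t\le\eta_0$, is at $\mathsf e$ once $\sum_t\eta_t\ge\tau_0$.*
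2. *Otherwise, some trajectory of the gradient dynamics, and some local CCE, assign probability zero to both $\mathsf e_1$ and $\mathsf e_2$. No such $\eta_0,\tau_0$ exist.*

For a game with positive costs, define the *price of anarchy of gradient ascent* as the largest expected social cost of a local CCE, divided by the minimum social cost. By Theorem 1.1, this is the worst asymptotic ratio attained by the discrete algorithm along admissible sequences.

**Corollary 1.3.** *For rational $n_1\times n_2$ bimatrix games:*

1. *Deciding whether all trajectories converge to a given strict equilibrium is complete for the recursively enumerable sets.*
2. *For every $c>1$, no algorithm distinguishes games whose price of anarchy of gradient ascent is $1$ from those where it is at least $c$.*
3. *No computable function of the game bounds the degree of a polynomial needed to certify, within $1/2$, the best lower bound on the probability of an action.*
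4. *No fixed first-order formula over the reals with rational coefficients, taking the payoffs as variables, defines a set within Hausdorff distance $1/3$, in total variation, of the distributions over action profiles induced by local CCE.*

The last item covers linear and semidefinite descriptions with any finite number of auxiliary variables.

### 1.2 Technical summary & overview

For Theorem 1.1, dynamic programming turns a true bound into a Lipschitz potential. This potential need be neither differentiable nor tangential. We regularise it by two quadratic envelopes. The first ranges over the action set and forces tangency. The second ranges over the whole space, at a much finer scale, and provides smoothness.

For Theorem 1.2, the utility gradients of a bimatrix game are linear, so all computation must come from the projection. Suppose that an unused action has payoff advantage $\xi-\tau^2$ at time $\tau$. Its probability rises from zero and returns to zero, and the area under this *pulse* is a rational multiple of $\max\{\xi,0\}^2$. The opponent can integrate the pulse into one of their coordinates. A clock producing parabolic signals therefore lets the game perform exact piecewise quadratic operations, and these suffice to simulate a machine.

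We must also control *every* initial condition, including those where the clock or the machine is meaningless. We design a system in which boundedness alone forces the clock to run correctly, and forces the existence of an infinite computation. We then give each player a *reserve*, which cannot increase while positive and which decreases whenever an unintended projection occurs. If a reserve runs out, play moves to $\mathsf e$.

| Step | Statement |
|---|---|
| From true bounds to certificates | Lemma 3.1, Proposition 3.2 |
| Turing machines in fixed dimension | Lemma 4.2 |
| Programs that check their own computation | Lemma 4.4 |
| A clock determined by boundedness | Lemma 5.3 |
| Execution of programs by pulses | Proposition 5.4 |
| Embedding in a bimatrix game | Lemmas 6.1, 6.2 |

### 1.3 Related work

Local strategy modifications for gradient ascent were studied in [CDL+24] and extended to gradient fields in [Ahu24]. Subsequent work developed semicoarse equilibria [AB25], proximal regret [CDL+25] and exact-form regret [SFJ26], with applications to auctions in [AZL26, BDB+26]. The implications (c)⇒(b)⇒(a) of Theorem 1.1 come from this literature. Our contribution is the converse.

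For smooth differential equations, sharpness of potential-based bounds on time averages is known [TGD18], as are convergent semidefinite hierarchies [KHM21]. The potential in Lemma 3.1 is a standard construction of ergodic optimisation [Jen19]. The double envelope is due to Lasry and Lions [LL86], and a related regularisation is used in weak KAM theory [Ber07]. Moreau envelopes serve as potentials for gradient ascent in [CDL+25]. Measure formulations of constrained dynamics are studied in [STH23], and invariance of limiting empirical measures in [BS00]. Here the projected vector field is discontinuous, some players are adversarial, and the certificate must be tangential and hold for the unprojected gradient.

On the negative side, replicator dynamics is Turing complete [AFP22], so reachability from a given initial condition is undecidable. Hirota [Hir26] shows that its basin probabilities can be noncomputable, even in games of fixed size whose only equilibrium is pure and strict. Our question concerns all trajectories and all invariant measures. It has no direct counterpart for replicator dynamics, where every pure profile is a rest point.

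Stability problems for polynomial vector fields were recently shown to be undecidable [Kor26, SLL26]. Earlier results cover saturated linear systems in discrete time [BBKT01] and Skorokhod problems with oblique reflection [GK15]. These constructions do not apply directly to our setting, where time is continuous, the field is linear, each player's gradient depends only on the opponent, and the projection is fixed. We take the use of Hooper's theorem from [BBKT01], the encoding of tapes by real numbers from [Moo90], and the erasure of intermediate results by reverse computation from [Ben73].

## 2 Game Theoretic Basics & Gradient Dynamics

Let $\hat N$ be the set of *learners*, and let $X$ be the product of their compact convex action sets. The remaining players choose from a compact metric space $Y$. In *self-play*, $Y$ is a single point and is omitted. We assume that
$$g(x,y)=(\nabla_iu_i(x,y))_{i\in\hat N}$$
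is continuous, bounded in norm by $G$, and $L$-Lipschitz in $x$.

We identify the affine hull of $X$ with $\mathbb R^D$. Gradients, tangent cones $\mathcal{TC}(x)$ and normal cones $\mathcal{NC}(x)$ are taken within it. We write $\Pi_C$ for Euclidean projection onto $C$, and $a_+=\max\{a,0\}$.

A *play* of length $T$ with step size $\eta$ is a sequence $(x^t,y^t)_{0\le t<T}$ with
$$x^{t+1}=\Pi_X[x^t+\eta g(x^t,y^t)],$$
where $x^0$ and the $y^t$ are arbitrary. A sequence of plays is *admissible* if $\eta\to0$ and $\eta T\to\infty$ along it.

A differentiable $h:X\to\mathbb R$ is *tangential* if $\nabla h(x)\in\mathcal{TC}(x)$ for every $x$. Let $\mathcal H$ be the set of tangential functions with Lipschitz gradient, and let $L_h$ denote a Lipschitz constant of $\nabla h$. A distribution $\sigma$ on $X\times Y$ is a *local CCE* if
$$\mathbb E_\sigma\langle\nabla h(x),g(x,y)\rangle\le0\qquad\text{for all }h\in\mathcal H.$$
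We say that $h\in\mathcal H$ *certifies* $\gamma$ for $q$ if $\gamma-\langle\nabla h,g\rangle\le q$ on $X\times Y$.

The following estimate is the basis of the known guarantees [AB25, CDL+25, Ahu24].

**Lemma 2.1.** *If $h\in\mathcal H$, $x\in X$, $\|v\|\le G$ and $x^+=\Pi_X[x+\eta v]$, then*
$$h(x^+)-h(x)\ge\eta\langle\nabla h(x),v\rangle-2L_hG^2\eta^2.$$

*Proof.* We have $\|x^+-x\|\le\eta G$ and $x^+-x=\eta v-\nu$ with $\nu\in\mathcal{NC}(x^+)$. By smoothness and then tangency,
$$h(x^+)-h(x)\ge\langle\nabla h(x^+),\eta v-\nu\rangle-\tfrac12L_hG^2\eta^2\ge\eta\langle\nabla h(x^+),v\rangle-\tfrac12L_hG^2\eta^2.$$
Finally, $\|\nabla h(x^+)-\nabla h(x)\|\le L_hG\eta$. ∎

In self-play, the *gradient dynamics* is the inclusion $\dot x\in g(x)-\mathcal{NC}(x)$. We use the following standard facts [Bre73, CJ04]. Each $x\in X$ starts a unique absolutely continuous solution $\tau\mapsto\varphi_\tau(x)$ on $[0,\infty)$. It satisfies $\dot x=\Pi_{\mathcal{TC}(x)}[g(x)]$ almost everywhere, and $\varphi$ is a continuous semiflow.

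**Lemma 2.2.** *In self-play, for each fixed $\tau$, we have $\|x^t-\varphi_{t\eta}(x^0)\|=O(\sqrt\eta)$ uniformly over $x^0\in X$ and $t\eta\le\tau$.*

*Proof.* Put $x(s)=\varphi_s(x^0)$ and $\Delta^t=x^t-x(t\eta)$. Write $\dot x=g(x)-\nu(s)$, so that $\|\nu(s)\|\le G$. For some $\nu'\in\mathcal{NC}(x^{t+1})$,
$$\Delta^{t+1}=\Delta^t-\nu'+\int_{t\eta}^{(t+1)\eta}\big(g(x^t)-g(x(s))+\nu(s)\big)\,ds.$$
Normality gives $\langle\nu',\Delta^{t+1}\rangle\ge0$ and
$$\langle\nu(s),\Delta^{t+1}\rangle\le\langle\nu(s),x(s)-x((t+1)\eta)\rangle\le G^2\eta.$$
Taking inner products with $\Delta^{t+1}$ yields $\|\Delta^{t+1}\|^2\le(1+\eta L)\|\Delta^t\|\|\Delta^{t+1}\|+O(\eta^2)$. Hence $\|\Delta^{t+1}\|^2\le(1+\eta L)^2\|\Delta^t\|^2+O(\eta^2)$, and we iterate from $\Delta^0=0$. ∎

## 3 Completeness of First-Order Coarse Equilibria

### 3.1 Dual closure

We first extract a rough potential from a true bound. Its Lipschitz constant does not depend on the step size.

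**Lemma 3.1.** *Suppose that $q$ is $L_q$-Lipschitz, that Theorem 1.1(a) holds, and that $\gamma'<\gamma$. There is $K$ such that, for every sufficiently small $\eta$, some $K$-Lipschitz $V:X\to\mathbb R$ satisfies*
$$V(\Pi_X[x+\eta g(x,y)])-V(x)\ge\eta(\gamma'-q(x,y))\qquad\text{for all }x,y.\tag{1}$$

*Proof.* There is an integer $k$ such that, whenever $\eta\le1/k$, the average of $q$ over every play of length $\lceil k/\eta\rceil$ is at least $\gamma'$. Otherwise, counterexamples for $k=1,2,\dots$ would form an admissible sequence violating (a).

For such $\eta$, let $V(x)$ be the infimum of $\eta\sum_{t<T}(q(x^t,y^t)-\gamma')$ over all plays from $x$, of any length $T\ge0$. Removing the last $\lceil k/\eta\rceil$ periods never increases this sum, so only lengths $T<k/\eta$ matter. For a fixed sequence $(y^t)$, each update is $(1+\eta L)$-Lipschitz. Thus $V$ is Lipschitz with constant $K=ke^{kL}L_q$. Prepending one period to a play proves (1). ∎

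**Proposition 3.2.** *Under the assumptions of Lemma 3.1, every number below $\gamma'$ is certified by a function in $\mathcal H$ which extends to a continuously differentiable function on $\mathbb R^D$.*

*Proof.* Let $\epsilon\le1/2$ be small, take $V$ from Lemma 3.1 with $\eta=\epsilon^2$, and define
$$W(z)=\max_{w\in X}\Big\{V(w)-\frac{\|z-w\|^2}{2\epsilon}\Big\},\qquad h(x)=\min_{z\in\mathbb R^D}\Big\{W(z)+\frac{\|z-x\|^2}{2\epsilon^2}\Big\}.$$
The function $\Theta(z)=W(z)+\|z\|^2/(2\epsilon^2)$ is a maximum of quadratics with Hessian $(\epsilon^{-2}-\epsilon^{-1})I$, so it is strongly convex. In terms of its conjugate, $h(x)=\|x\|^2/(2\epsilon^2)-\Theta^*(x/\epsilon^2)$. Therefore $h$ has the Lipschitz gradient $\nabla h(x)=(x-z)/\epsilon^2$, where $z$ is the unique minimiser.

Fix $x\in X$ and its minimiser $z$. By optimality of $z$, some convex combination $\bar w$ of the maximisers in $W(z)$ satisfies $x-z=\epsilon(\bar w-z)$. Consequently
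$$\nabla h(x)=\frac{\bar w-z}{\epsilon}=\frac{\bar w-x}{\epsilon(1-\epsilon)}\in\mathcal{TC}(x),\tag{2}$$
and $h$ is tangential.

Comparing any maximiser $w$ with the candidate $x$ gives
$$\|w-z\|^2-\|x-z\|^2\le2\epsilon K\|w-x\|\le2\epsilon K(\|w-z\|+\|x-z\|).$$
So $\|w-z\|\le\|x-z\|+2\epsilon K$, and the same bound holds for $\bar w$. Since $\|x-z\|=\epsilon\|\bar w-z\|$, we obtain
$$\|x-z\|\le4\epsilon^2K,\qquad\|w-z\|\le4\epsilon K,\qquad\|w-x\|\le6\epsilon K.\tag{3}$$

Now fix $y$, and write $w^+=\Pi_X[w+\eta g(w,y)]=w+\eta g(w,y)-\nu$. Here $\nu\in\mathcal{NC}(w^+)$ and $\|\nu\|\le\eta G$. By (1) and the maximality of $w$,
$$\eta(\gamma'-q(w,y))\le\frac{\|w^+-z\|^2-\|w-z\|^2}{2\epsilon}\le\frac1\epsilon\langle w^+-z,\eta g(w,y)-\nu\rangle.$$
Since $x\in X$, we have $\langle w^+-z,\nu\rangle\ge\langle x-z,\nu\rangle\ge-4\epsilon^2K\eta G$. Using also $\|w^+-w\|\le\epsilon^2G$,
$$\gamma'-q(w,y)\le\Big\langle\frac{w-z}{\epsilon},g(w,y)\Big\rangle+\epsilon(G^2+4KG).$$
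By (3), replacing $w$ by $x$ in the arguments of $q$ and $g$ costs at most $6\epsilon K(L_q+4KL)$. Averaging over the maximisers and applying (2) gives
$$\gamma'-q(x,y)\le\langle\nabla h(x),g(x,y)\rangle+O(\epsilon),$$
with a constant independent of $x$, $y$ and $\epsilon$. ∎

*Proof of Theorem 1.1.* Taking expectations shows that (c) implies (b). Summing Lemma 2.1 along a play shows that every weak limit of the empirical distributions of an admissible sequence is a local CCE. By compactness, (b) implies (a).

Assume (a), and fix $\gamma'<\gamma$. Approximating $q$ uniformly by Lipschitz functions and applying Proposition 3.2, we find $h\in\mathcal H$ certifying a number strictly larger than $\gamma'$. Let $X$ contain the ball of radius $\rho>0$ about $x_0$, and subtract $\delta\|x-x_0\|^2/2$ from $h$. For small $\delta>0$, the new function satisfies $\gamma'-\langle\nabla h,g\rangle<q$. It also satisfies $\langle\nabla h(x),\nu\rangle\le-\delta\rho$ for every unit vector $\nu\in\mathcal{NC}(x)$.

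Polynomials approximate $h$ and $\nabla h$ uniformly on $X$. A sufficiently close approximation keeps the first inequality strict, and keeps its gradient's inner product with every unit normal negative. This proves (c). ∎

### 3.2 Self-play, invariance & step sizes

Several exact notions of coarse equilibrium are considered in [Ahu24]. In self-play they all coincide.

**Corollary 3.3.** *In self-play, the following are equivalent for a distribution $\sigma$ on $X$.*

1. *$\sigma$ is a local CCE.*
2. *$\sigma$ is invariant under the gradient dynamics.*
3. *$\mathbb E_\sigma\langle\nabla h,\Pi_{\mathcal{TC}(x)}[g]\rangle=0$ for every $h\in C^1$, that is, $\sigma$ is a stationary CCE.*
4. *$\mathbb E_\sigma\langle\Pi_{\mathcal{TC}(x)}[\nabla h],g\rangle\le0$ for every $h\in C^1$.*

*Proof.* At almost every time along a trajectory, both $\dot x$ and $-\dot x$ lie in $\mathcal{TC}(x)$, so $\dot x$ is orthogonal to $\mathcal{NC}(x)$. At these times
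$$\langle\Pi_{\mathcal{TC}(x)}[\nabla h],g\rangle\le\langle\Pi_{\mathcal{TC}(x)}[\nabla h],\dot x\rangle=\langle\nabla h,\Pi_{\mathcal{TC}(x)}[g]\rangle=\frac{d}{d\tau}h(x(\tau)).$$
Integrating over $\tau\in[0,1]$ and an invariant initial distribution shows that 2 implies 3 and 4. Each of these implies 1, by restriction to tangential $h$.

Along an admissible sequence, Lemma 2.2 places $\varphi_\tau(x^t)$ within $o(1)$ of $x^{t+\lfloor\tau/\eta\rfloor}$, and $\tau/\eta=o(T)$. All limiting empirical distributions are therefore invariant. Hence, for every continuous $q$, statement (a) of Theorem 1.1 holds with $\gamma$ the minimum of $\mathbb E[q]$ over invariant measures. By (b), no continuous function separates a local CCE from the closed convex set of invariant measures. So 1 implies 2. ∎

The outward bias of gradient ascent in matching pennies, noted in [Ahu24], shows why Theorem 1.1 cannot be restricted to one step size with exact gradients.

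**Example 3.4.** Let $X=[-1,1]^2$, $g(x)=(-x_2,x_1)$ and $\eta=1/\sqrt T$. Each unprojected step multiplies $\|x\|^2$ by $1+1/T$, and after any projection the norm remains at least $1$. For large $T$, every play thus spends fewer than $0.3T$ periods in the annulus $1/4\le\|x\|^2\le1/3$.

Take a Lipschitz $q:X\to[-1,0]$ which vanishes off this annulus and equals $-1$ on a concentric circle inside it. Its time average is at least $-0.3$. However, the uniform distribution on that circle is invariant, so no bound above $-1$ has a certificate.

Arbitrarily small errors remove this gap.

**Proposition 3.5.** *In self-play, the conditions of Theorem 1.1 are equivalent to the following. The time average of $q$ has limit inferior at least $\gamma$, as $T\to\infty$, whenever*
$$x^{t+1}=\Pi_X[x^t+T^{-1/2}(g(x^t)+\xi^t)],\qquad\|\xi^t\|\le3G,\qquad\frac1T\sum_{t<T}\|\xi^t\|\to0.$$

*Proof.* The condition follows from (c), by Lemma 2.1 with $4G$ in place of $G$. For the converse, let $\sigma$ be a local CCE, which is invariant by Corollary 3.3. Put $\eta=T^{-1/2}$, $v(x)=\Pi_{\mathcal{TC}(x)}[g(x)]$ and
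$$\xi_\eta(x)=\frac{\varphi_\eta(x)-x}{\eta}-g(x)+(g-v)(\varphi_\eta(x)).$$
The last term is normal at $\varphi_\eta(x)$. Thus $\varphi_\eta(x)=\Pi_X[x+\eta(g(x)+\xi_\eta(x))]$, and $\|\xi_\eta\|\le3G$. Moreover,
$$\xi_\eta=\frac1\eta\int_0^\eta(v\circ\varphi_s-v\circ\varphi_\eta)\,ds+g\circ\varphi_\eta-g.$$
Invariance and the density of continuous functions in $L^1(\sigma)$ give $v\circ\varphi_s\to v$ in $L^1(\sigma)$ as $s\to0$. So $\delta=\eta+\mathbb E_\sigma\|\xi_\eta\|$ tends to zero.

If $x^0\sim\sigma$, every iterate $x^t=\varphi_{t\eta}(x^0)$ has law $\sigma$. Hence for some $x^0$, the time average of $q+\|\xi_\eta\|/\sqrt\delta$ is at most $\mathbb E_\sigma[q]+\sqrt\delta$. Along these plays the average error vanishes, so $\mathbb E_\sigma[q]\ge\gamma$. ∎

### 3.3 A linear programming hierarchy for normal-form games

Now let $X$ and $Y$ be the products of simplices in the mixed extension of a finite game, and let $q$ be a polynomial. Call a polynomial *$k$-positive* on a product of simplices if it agrees there with a polynomial in the probabilities which has degree at most $k$ and nonnegative coefficients. Define $\gamma_k$ as the supremum of $\gamma$ over polynomials $h$ of degree at most $k$, subject to
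$$\begin{aligned}&q-\gamma+\langle\nabla h,g\rangle\text{ is $k$-positive on }X\times Y,\\&(\nabla h)_{ia}\text{ is $k$-positive on each facet }\{x\in X:x_i(a)=0\}.\end{aligned}$$
After eliminating one probability per player and comparing coefficients, this is a finite linear program.

**Corollary 3.6.** *The values $\gamma_k$ increase to the minimum of $\mathbb E_\sigma[q]$ over local CCE.*

*Proof.* Feasible solutions are certificates, and they remain feasible as $k$ grows. For any $\gamma$ below the minimum, the proof of Theorem 1.1 supplies an $h$ making each polynomial above strictly positive on its domain. By Handelman's theorem [Han88], a polynomial which is strictly positive on a polytope is a nonnegative combination of products of the defining inequalities. This $h$ is therefore feasible for large $k$. ∎

## 4 Turing Machines & Shear Programs

We now begin the proof of Theorem 1.2. Call a Turing machine *immortal* if it runs forever from some configuration, with an arbitrary state and an arbitrary two-way infinite tape. Hooper [Hoo66] showed that from a machine $M$ one can compute a machine which is immortal if and only if $M$ does not halt on the empty input.

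We may assume that the latter machine has a binary alphabet. Indeed, use a block code in which every block names a symbol. A simulator started in the middle of a step completes it in bounded time, and then simulates some configuration of the original machine.

### 4.1 Affine machines of fixed dimension

**Definition 4.1.** An *affine machine* on $\mathbb R^d$ has finitely many rules. Rule $s$ consists of an invertible affine map $\Phi_s$, a system of affine equations called its *guard*, and two affine functions $f_s,f'_s$ called its *tests*. All coefficients are rational.

A *run* is an infinite sequence $z^0,z^1,\dots$ in $[-3,3]^d$, with rules $s_0,s_1,\dots$, such that $z^t$ satisfies the guard of $s_t$ and $z^{t+1}=\Phi_{s_t}(z^t)$. A run is *clean* if it lies in $[0,1]^d$, and $f_s(z^t)$ and $f'_s(z^{t+1})$ are both at least $1$ for $s=s_t$ and both at most $-1$ for $s\ne s_t$.

**Lemma 4.2.** *From a binary Turing machine one can compute an affine machine which has a clean run if the Turing machine is immortal, and no run otherwise. Its dimension and its numbers of rules and guard equations are absolute constants.*

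*Proof.* Consider programs on counters, built from addition of constants and loops. A loop on counter $r$ executes its body $r$ times, decreasing $r$ by one before each execution, and its body may not modify $r$. Such programs can clear and copy counters, and they compute all primitive recursive functions [MR67]. A loop on a counter with value $0$ or $1$ implements a conditional.

Encode the transition table by a natural number $A$. Store the two halves of the tape in binary stacks, and the state in a counter. There is a program STEP, fixed except for the constant $A$, which does the following.

- It clears all other counters, copies the state, and pops the scanned symbol.
- It computes the transition from $A$, the state and the symbol.
- It asserts that a counter meaning "there is no transition" is zero. A number which is not a state has no transition.
- It updates the stacks and the state.

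We repeat STEP forever. By trying each state and each choice of popped symbols, compute a bound $C\ge1$ on the counter values produced.

The affine machine has one coordinate for each program location, counter and stack. Each rule has a guard requiring the location coordinates to be the indicator vector of its source, and translates them to the indicator of its target. Counters are stored divided by $C$, so additions are translations.

A loop head has two rules. The exit rule has the guard $r=0$. The entry rule subtracts $1/C$ from $r$ and has no further guard. An assertion is one rule with the guard $r=0$. Pushing $a\in\{0,1\}$ maps a stack coordinate $w$ to $(w+9a)/10$. A pop has one rule for each $a$, which maps $w$ to $10w-9a$ and adds $a$ to a counter.

Finally, add one history coordinate $\chi_s$ per rule. Rule $s$ maps $\chi_s$ to $(\chi_s+2)/3$, and divides all other history coordinates by $3$. All the resulting maps are invertible.

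Suppose that the Turing machine is immortal. Encode a stack $a_1a_2\dots$ by $\sum_j9a_j10^{-j}$, and start the history at zero. The intended execution is a run in $[0,1]^d$, and $f'_s=6\chi_s-3$ is a valid backward test. At any location, the correct rule is recognised by one of the functions $1$, $\pm(2Cr-1)$ or $\pm(5w-5/2)$. To obtain $f_s$, subtract from this function a large multiple of one minus the indicator of the source location. The run is therefore clean.

Conversely, consider any run. By induction from the innermost loops, every loop is eventually exited, since otherwise its counter would fall below $-3$. So the run reaches the beginning of STEP. From then on, the exit guards force every loop counter to encode a natural number on entry, and force the correct number of iterations.

For $w\in[-3,3]$, at most one $a\in\{0,1\}$ satisfies $10w-9a\in[-3,3]$. Define the content of $w$ as the sequence of symbols that can be successively popped within $[-3,3]$, padded with zeros if it is finite. In a run, pushing prepends the symbol to the content, and popping reads and deletes its first symbol. Each execution of STEP thus performs a legal transition, and the Turing machine is immortal. ∎

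### 4.2 Programs that check themselves

The next definition describes the operations available to the game. Its offsets account for irrational constants in the clock, which rational payoffs can only approximate.

**Definition 4.3.** A *shear program* on registers $w\in\mathbb R^R$ is a list of instructions $j=1,\dots,J$ of the form
$$w_{\iota(j)}\leftarrow w_{\iota(j)}+\beta_j\big(\ell_j(w)+\varepsilon(j)\big)_+^2.$$
Here $\beta_j$ is rational, and $\ell_j$ is a rational affine function not involving $w_{\iota(j)}$. The *offset* $\varepsilon$ is not part of the program. It may be any real polynomial of degree at most two with $|\varepsilon(j)|\le1$ for $1\le j\le J$. A *round* applies the instructions in order, and an *execution* repeats rounds forever from some initial vector.

**Lemma 4.4.** *From an affine machine as in Lemma 4.2 one can compute a shear program, with $R$ and $J$ absolute constants, and an integer $B_0\ge1$, such that for every offset:*

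1. *if the machine has a clean run, some execution keeps all registers in $[-B_0,B_0]$;*
2. *if some execution is bounded, the machine has a run.*

*Proof.* We first construct a macro, "add $\ell\ell'$ to a register if $f$". Here $\ell,\ell',f$ are rational affine functions not involving that register, and their arguments lie in a known box. The macro will add exactly $\ell\ell'$ when $f\ge1$, and zero when $f\le-1$.

Choose an integer $K\ge1+\max(|\ell|+|\ell'|)$ over the box, and consider
$$Kf+\ell+\ell',\qquad Kf+\ell,\qquad Kf+\ell',\qquad Kf,$$
with respective weights $\frac12,-\frac12,-\frac12,\frac12$. Apply each of these four functions $\psi$ in five consecutive instructions. Multiply its weight by the rational Lagrange coefficients which recover $p(0)$ from the values, at these five indices, of any polynomial $p$ of degree at most four.

If $f\le-1$, all twenty increments vanish. If $f\ge1$, the positive parts can be dropped, and the five instructions for $\psi$ contribute its weight times $(\psi+\varepsilon(0))^2$. With $a=Kf+\varepsilon(0)$, the total is
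$$\tfrac12\big[(a+\ell+\ell')^2-(a+\ell)^2-(a+\ell')^2+a^2\big]=\ell\ell'.$$
Taking $f=1$ gives an unconditional macro, and taking $\ell'=1$ adds an affine function.

The program has two penalty registers $P_1,P_2$. Its *working* registers are $z,z'\in\mathbb R^d$, one flag $b_s$ per rule, and a scratch register $\theta$. To *check* a product $\ell\ell'$ means to add $\ell\ell'$ to $\theta$, add $\theta^2$ to $P_2$, and subtract $\ell\ell'$ from $\theta$, all unconditionally. A round consists of these steps.

1. For every working register $w$ and both signs, one instruction adds $(\pm w-2+\varepsilon(j))_+^2$ to $P_1$.
2. Add $\theta^2$ to $P_2$.
3. For each $s$: if $f_s(z)$, add $1$ to $b_s$ and $\Phi_s(z)$ to $z'$.
4. Check $1-\sum_sb_s$. For each $s$, check the product of $b_s$ with every coordinate of $z'-\Phi_s(z)$, and with every affine function of $z$ that the guard of $s$ requires to vanish.
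5. For each $s$: if $f'_s(z')$, subtract $1$ from $b_s$ and $\Phi_s^{-1}(z')$ from $z$.
6. Add $\|z\|^2$ to $P_2$. Then add $z'$ to $z$, and subtract $z$ from $z'$.

The boxes for the macros are computed in order, assuming that the working registers start the round in $[-3,3]$. This is possible because instruction $j$ changes its register by at most $|\beta_j|(\max|\ell_j|+1)^2$, whatever the outcome of a test. Let $B_0$ bound all values in a round which also starts with $P_1=P_2=0$.

Given a clean run, start with $z=z^0$ and all other registers zero. Each round replaces $z^t$ by $z^{t+1}$ and returns all other registers to zero. This proves 1.

Now take a bounded execution. The register $P_1$ never decreases, so it converges. The round map is continuous. Hence any limit point of the vectors at the starts of rounds begins a bounded execution in which $P_1$ is constant. By step 1, the working registers in this execution start every round in $[-3,3]$. All unconditional macros are then exact, so $P_2$ does not decrease from round to round. Passing to a limit point again, we may assume that every square added to $P_2$ is zero.

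In each round, step 2 now shows that $\theta=0$, so every checked product vanishes. Thus some $b_s$ is nonzero after step 3. For this $s$, the guard holds at $z$, and $z'=\Phi_s(z)$. Step 5 leaves $z'$ unchanged. Step 6 finds $z=0$ and then sets $z=z'$. The successive values of $z$ at the starts of rounds therefore form a run. ∎

## 5 Pulse Systems

We next execute shear programs in continuous time. The coupling in the following definition is the one created by projection onto a simplex.

**Definition 5.1.** Fix an integer $k\ge100$ and put $n=2k+1$. Given continuous *drifts* $v_1(\tau),\dots,v_J(\tau)$, a locally absolutely continuous vector $c(\tau)\ge0$ is a *pulse vector* if, almost everywhere,
$$\frac{n\dot c_j+\sum_l\dot c_l}{n+1}=v_j+\nu_j,\qquad\nu_j\ge0,\qquad\nu_jc_j=0.\tag{4}$$
A *pulse system* has two sides. Each side has $k$ *free* coordinates and one pulse vector. The derivative of each free coordinate, and each drift, is a rational affine function of the coordinates of the other side.

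### 5.1 Separated pulses

For a function $v:\mathbb R\to\mathbb R$, let $\Gamma[v](\tau)=\sup_{s\le\tau}\int_s^\tau v$. Pulses which occur at different times follow this scalar formula exactly.

**Lemma 5.2.** *Let $v_1,\dots,v_J$ be bounded and continuous on $\mathbb R$. Suppose that $I_0,I_1,\dots,I_J$ are disjoint sets, each a nondegenerate closed interval repeated with period $2\pi$, such that:*

*(i) $\Gamma[v_j]$ vanishes outside $I_j$, for $j\ge1$;*

*(ii) $v_l\le\min\{0,v_j\}$ on $I_j$, for distinct $j,l\ge1$;*

*(iii) all drifts are bounded above by a negative constant on $I_0$.*

*Then $c^*=(\Gamma[v_j])_j$ is the only bounded pulse vector on $\mathbb R$.*

*Proof.* Each $c_j^*$ is bounded and Lipschitz. It has derivative $v_j$ where it is positive, and $v_j\le0$ where it vanishes. If $c_j^*>0$, all other coordinates vanish, and (4) holds with $\nu_j^*=0$ and $\nu_l^*=v_j/(n+1)-v_l\ge0$. Almost everywhere on $\{c^*=0\}$, it holds with $\nu^*=-v$.

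Let $c$ be another bounded pulse vector. Put $Q=(nI+\mathbf 1\mathbf 1^{\mathsf T})/(n+1)$ and $E=\frac12(c-c^*)^{\mathsf T}Q(c-c^*)$. Then
$$\dot E=\langle c-c^*,\nu-\nu^*\rangle\le-\langle c,\nu^*\rangle\le0.$$
On $I_0$, where $c^*=0$, this gives $\dot E\le-\epsilon\sqrt E$ for some $\epsilon>0$. If $E$ were positive at some time, it would tend to infinity as $\tau\to-\infty$. Hence $c=c^*$. ∎

### 5.2 A clock determined by boundedness

The *clock* has free coordinates $p,\alpha_1^\pm,\alpha_3^\pm$ on side 1, and $o,\alpha_2^\pm$ on side 2. The pulse vector of side 2 is $(\kappa^+,\kappa^-)$, with drifts $\pm p-9/10$. For a parameter $\mu>0$, the remaining equations are
$$\dot p=-o,\qquad\dot o=p,\qquad\dot\alpha_1^\pm=1-\kappa^\pm/\mu,\qquad\dot\alpha_2^\pm=\alpha_1^\pm,\qquad\dot\alpha_3^\pm=\alpha_2^\pm.$$

**Lemma 5.3.** *There is a rational $\mu$ for which the clock has exactly one bounded solution on $\mathbb R$ with $|o|\le1$, up to time translation and additive constants in $\alpha_3^\pm$. This solution is nonconstant and $2\pi$-periodic, with $|o|\le0.95$. For a suitable origin of time, there are $0<\tau_+<\tau_-<1/2$ and a computable real $C_0$ such that:*

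1. *$\kappa^+$ is positive exactly on $(-\tau_-,\tau_+)+2\pi\mathbb Z$;*
2. *$\alpha_2^+(\tau)=(\tau-\pi)^2/2+C_0$ on $[\tau_+,2\pi-\tau_-]$;*
3. *$\kappa^-$ and $\alpha_2^-$ are the translates of $\kappa^+$ and $\alpha_2^+$ by $\pi$.*

*Proof.* For $0\le\rho\le1$, let $\Gamma_\rho=\Gamma[\rho\cos\tau-0.9]$. Modulo $2\pi$, this drift is positive only within $[-1/2,1/2]$, where it is at most $0.1$. It is below $-0.3$ on $[1,3/2]$. So $\Gamma_\rho$ vanishes outside $I_+=[-1/2,3/2]+2\pi\mathbb Z$.

The mean $m(\rho)$ of $\Gamma_\rho$ is continuous, and is zero for $\rho\le0.9$. It is strictly increasing on $[0.9,1]$, because the cosine has positive integral over any interval on which the drift does.

For $\rho>0.9$, put $a=\arccos(0.9/\rho)$. In one period, $\Gamma_\rho$ is positive on a single interval starting at $-a$, where it equals
$$\rho\big(\sin\tau+\sin a-(\tau+a)\cos a\big).$$
Substitute $\tau=au$ and divide by $\rho a^3$. As $\rho\downarrow0.9$, this expression converges locally uniformly to $(u+1)^2(2-u)/6$. The limiting pulse has support $[-1,2]$ and barycentre $4/5$. Thus the distances $\tau_-$ and $\tau_+$ from the barycentre of the pulse to its beginning and end are asymptotic to $9a/5$ and $6a/5$. Fix $\rho^*\in(0.9,0.95)$ such that $\tau_+<\tau_-<1/2$ and $\mu=m(\rho^*)$ is rational.

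Consider a bounded solution with $|o|\le1$. After a time translation, $(p,o)=\rho(\cos\tau,\sin\tau)$ with $0\le\rho\le1$. Lemma 5.2 applies with the sets $I_+$ and $I_++\pi$, and with $I_0=[1.6,2]+2\pi\mathbb Z$. For (ii), note that the cosine is nonnegative on $I_+$. Hence $\kappa^+=\Gamma_\rho$, and $\kappa^-$ is its translate by $\pi$.

Boundedness of $\alpha_1^+$ forces $m(\rho)=\mu$, so $\rho=\rho^*$ and $\alpha_1^\pm$ are periodic. Boundedness of $\alpha_2^\pm$ forces $\alpha_1^\pm$ to have mean zero. Boundedness of $\alpha_3^\pm$ then forces $\alpha_2^\pm$ to have mean zero. These choices determine the solution as stated, and they do give a periodic solution.

Move the origin to the barycentre of a pulse of $\kappa^+$. Let $s$ be a random variable whose density is this pulse divided by $2\pi\mu$. Consider the $2\pi$-periodic functions which equal
$$\tau-s-\pi\qquad\text{and}\qquad(\tau-s-\pi)^2/2-\pi^2/6$$
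on $(s,s+2\pi)$. Their expectations over $s$ have mean zero and solve the equations for $\alpha_1^+$ and $\alpha_2^+$. This proves 2, with $C_0=\mathbb E[s^2]/2-\pi^2/6$. Finally, $m$ is computable and strictly increasing on $[0.9,1]$, so $\rho^*$ and $C_0$ are computable. ∎

### 5.3 Executing a program

**Proposition 5.4.** *From a binary Turing machine one can compute a pulse system, whose numbers of coordinates are absolute constants, with the following properties.*

1. *If the machine is immortal, there is a solution on $[0,\infty)$ in which, on each side, the free coordinates $\zeta_j$ satisfy $\sum_j\sup_\tau|\zeta_j(\tau)|\le0.97$ and the pulses always sum to at most $0.01$.*
2. *If it is not immortal, there is no solution on $\mathbb R$ with all coordinates in $[-1,1]$.*
3. *In either case, there is no constant solution with all coordinates in $[-1,1]$.*

*Proof.* Take the shear program from Lemmas 4.2 and 4.4. To the clock we add its registers $w$ as free coordinates of side 2, and a pulse vector $(c_1,\dots,c_J)$ on side 1.

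*Windows.* Choose a rational arithmetic progression $\vartheta_1,\dots,\vartheta_J$ and a rational $\delta>0$ such that, with $\tau_j=\vartheta_j\pi$, the intervals $[\tau_j-3\delta,\tau_j+3\delta]$ are disjoint and lie in $(\tau_+,\tau_-)$. Along the clock solution, define
$$\omega_j=2\vartheta_j\alpha_2^++2(1-\vartheta_j)\alpha_2^-+K_0(\kappa^++\kappa^-)-\vartheta_j(1-\vartheta_j)\pi^2-2C_0.$$
If $\tau\in[-\pi,\pi]$ and both clock pulses vanish at $\tau$, Lemma 5.3 gives $\alpha_2^+=(|\tau|-\pi)^2/2+C_0$ and $\alpha_2^-=\tau^2/2+C_0$. Therefore $\omega_j=(|\tau|-\tau_j)^2$ at these times.

Both pulses vanish on $(\tau_+,\tau_-)$, whereas $\kappa^+$ is positive on its mirror image $(-\tau_-,-\tau_+)$. By compactness, a sufficiently large integer $K_0$ thus gives, modulo $2\pi$,
$$\omega_j=(\tau-\tau_j)^2\ \text{ if }|\tau-\tau_j|\le3\delta,\qquad\omega_j\ge8\delta^2\ \text{ otherwise.}\tag{5}$$
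The constants $\mu,\vartheta_j,\delta,K_0$ do not depend on the Turing machine.

*Equations.* Put $B=100RB_0$. Choose an integer $H\ge1+\max_j\max_{[-B,B]^R}|\ell_j|$, and let $\Lambda=H/\delta^2$. Obtain $\tilde\omega_j$ from the formula for $\omega_j$ by replacing $\pi^2$ and $C_0$ with rational approximations, the same for every $j$. Then $\varepsilon(j)=\Lambda(\omega_j-\tilde\omega_j)$ is independent of time and is a polynomial of degree at most two in $j$. We compute the approximations accurately enough that $|\varepsilon(j)|\le1$ for $1\le j\le J$. Define the drifts and register equations by
$$v_j=\ell_j(w)-\Lambda\tilde\omega_j=\ell_j(w)+\varepsilon(j)-\Lambda\omega_j,\qquad\dot w_i=\frac{4\Lambda}9\sum_{j:\,\iota(j)=i}\beta_jc_j.$$
These are rational affine functions of the opposite side, as required.

*Bounded solutions execute the program.* Take a bounded solution on $\mathbb R$ with $|o|\le1$ and $w\in[-B,B]^R$. Its clock is given by Lemma 5.3. Write $\tau=\tau_j+\delta u$ modulo $2\pi$. By (5),
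$$-H(1+u^2)\le v_j\le H(1-u^2)\ \text{ if }|u|\le3,\qquad v_j\le-7H\ \text{ otherwise.}$$
Let $I_j$ be the set where $|u|\le2$. The drift $v_j$ is positive only for $|u|<1$, and $\int_{-1}^2(1-u^2)\,du=0$. So $\Gamma[v_j]$ vanishes outside $I_j$. On $I_j$ we have $v_j\ge-5H$, and $v_l\le-7H$ for $l\ne j$. Near $\tau=0$, all drifts are at most $-7H$. Lemma 5.2 gives $c_j=\Gamma[v_j]$.

During one interval of $I_j$, only the register $w_{\iota(j)}$ changes, so $\xi=\ell_j(w)+\varepsilon(j)$ is constant. If $\xi\le0$, there is no pulse. Otherwise, with $b=\sqrt{\xi/\Lambda}\le\delta$, the pulse is
$$c_j(\tau_j+bu)=\tfrac13\xi b\,(u+1)^2(2-u),\qquad-1\le u\le2.\tag{6}$$
Its integral is $9\xi b^2/4=9\xi^2/(4\Lambda)$. The register therefore increases by exactly $\beta_j\xi_+^2$. Each period performs one round, and we obtain a bounded execution. By Lemmas 4.4 and 4.2, the Turing machine is immortal.

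*Executions give solutions.* If the machine is immortal, take an execution within $[-B_0,B_0]$ for the offset $\varepsilon$. For $\tau\ge0$, define the pulses by (6) and the registers by integration. Each register moves monotonically between consecutive values of the execution, so it stays in $[-B_0,B_0]$. The drift bounds above hold, and the first paragraph of the proof of Lemma 5.2 verifies (4).

*Scaling.* Leave $o$ unchanged, and divide the registers by $B$. Multiply all remaining coordinates and all drifts by one small positive rational. This preserves the form of a pulse system, since (4) is homogeneous.

In the solution just constructed, $o$ contributes at most $0.95$ to the sum in property 1, and the scaled registers contribute at most $0.01$. The other clock coordinates have absolute bounds, and $c_j\le4H\delta/3$. We can therefore compute a factor which ensures property 1.

A solution of the scaled system within $[-1,1]$ gives a bounded solution of the original one with $|o|\le1$ and $w\in[-B,B]^R$. This proves property 2, and property 3 follows because the clock is nonconstant. Finally, add free coordinates with derivative zero until both sides have the same number $k\ge100$. Nothing above depends on the value of $n$. ∎

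## 6 Undecidability in Bimatrix Games

### 6.1 The game

Take the pulse system of Proposition 5.4. Player $i$ has two actions $j^+,j^-$ for each free coordinate of side $i$, one action $l$ for each of its pulses, an *anchor* $\mathsf b$, and an *exit* $\mathsf e_i$. From a mixed strategy $x_i$ we read off the coordinates
$$\zeta_j=x_i(j^+)-x_i(j^-),\qquad c_l=x_i(l),$$
and the *reserve*
$$r(x_i)=x_i(\mathsf b)-\frac1{2k}\sum_{j=1}^k\big(x_i(j^+)+x_i(j^-)\big).$$
Let $F_j$ be the prescribed derivative of $\zeta_j$, and $v_l$ the drift of $c_l$, both evaluated at the coordinates read from $x_{-i}$. Player $i$'s payoffs against $x_{-i}$ are
$$\begin{aligned}g_i(j^\pm)&=\pm F_j/2,&g_i(l)&=(1+1/n)v_l,\\g_i(\mathsf b)&=-x_{-i}(\mathsf e_{-i}),\qquad&g_i(\mathsf e_i)&=2(K+1)\big(1-1000\,r(x_{-i})\big).\end{aligned}$$
Here $K$ is a rational bound on the absolute values of all non-exit payoffs. Each payoff is rational and affine in $x_{-i}$, so these formulas define a bimatrix game of fixed size.

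On a simplex, the gradient dynamics reads
$$\dot x_i(a)=g_i(a)-\lambda_i+\nu_i(a),\qquad\nu_i(a)\ge0,\qquad\nu_i(a)x_i(a)=0,\tag{7}$$
almost everywhere, for some scalar $\lambda_i(\tau)$.

**Lemma 6.1.**

1. *If $r(x_{-i})\le1/2000$, the exit is better than every other action of player $i$ by at least $1$. A gradient step of size $\eta$ then raises $x_i(\mathsf e_i)$ to at least $\min\{1,x_i(\mathsf e_i)+\eta/2\}$. In the gradient dynamics, this probability grows at rate at least $1/2$ while it is below $1$.*
2. *The function $r(x_i)_+$ is nonincreasing along trajectories. Almost everywhere on the set where it is positive,*
$$\frac d{d\tau}r(x_i)=-x_{-i}(\mathsf e_{-i})-\frac1{2k}\sum_j\big(\nu_i(j^+)+\nu_i(j^-)\big).\tag{8}$$

*Proof.* In 1, the exit pays at least $K+1$. The update has the form $x_i^+(a)=(x_i(a)+\eta g_i(a)-\lambda)_+$. If $\eta g_i(\mathsf e_i)-\lambda\ge\eta/2$, the claim is immediate. Otherwise every other action has $x_i^+(a)\le(x_i(a)-\eta/2)_+$. Their total probability is then at most $(1-x_i(\mathsf e_i)-\eta/2)_+$. Letting $\eta\downarrow0$ gives the continuous statement.

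In 2, a positive reserve implies $x_i(\mathsf b)>0$, and so $\nu_i(\mathsf b)=0$. The payoffs of $j^+$ and $j^-$ cancel, as does $\lambda_i$, which leaves (8). ∎

**Lemma 6.2.** *Let $x:\mathbb R\to X$ be a trajectory along which $r(x_1)_+$ and $r(x_2)_+$ are constant. Then either $x\equiv\mathsf e$, or the coordinates read from $x$ solve the pulse system on $\mathbb R$ and lie in $[-1,1]$.*

*Proof.* Suppose first that $r(x_i)_+\equiv0$ for some $i$. By Lemma 6.1, $x_{-i}(\mathsf e_{-i})$ grows at rate at least $1/2$ whenever it is below $1$. As the trajectory is defined for all negative times, this probability is identically $1$. Then $r(x_{-i})\equiv0$, and the same argument gives $x_i\equiv\mathsf e_i$.

Otherwise both reserves are positive constants. By (8), neither exit is ever used, and $\nu_i$ vanishes almost everywhere on all actions $j^\pm$. It also vanishes on the anchor. Equation (7) thus gives $\dot\zeta_j=F_j$.

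Let $S=\sum_lc_l$. Summing (7) over the anchor and the $2k$ paired actions gives $-\dot S=-n\lambda_i$. Hence
$$\dot c_l+\dot S/n=(1+1/n)v_l+\nu_i(l).$$
Multiplying by $n/(n+1)$ gives (4). All coordinates lie in $[-1,1]$ by their definition. ∎

### 6.2 Proof of Theorem 1.2

Apply Hooper's reduction to $M$, followed by Proposition 5.4 and the construction above.

*The equilibrium.* By Lemma 6.1, $\mathsf e$ is a strict Nash equilibrium. Any other Nash equilibrium would be a constant trajectory. By Lemma 6.2 it would give a constant solution of the pulse system, contradicting Proposition 5.4(3).

*If $M$ halts.* Along any trajectory, both functions $r(x_i)_+$ converge, so they are constant on its $\omega$-limit set. For a continuous semiflow on a compact space, each point of an $\omega$-limit set lies on a trajectory in that set defined on all of $\mathbb R$. By Lemma 6.2 and Proposition 5.4(2), the set is $\{\mathsf e\}$. Every trajectory therefore enters
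$$U=\{x:x_i(\mathsf e_i)>1-1/2000\text{ for }i=1,2\}.$$
Both reserves are below $1/2000$ on $U$, so the trajectory then reaches $\mathsf e$ in finite time. It follows that the point mass at $\mathsf e$ is the only invariant measure. By Corollary 3.3, it is the only local CCE.

Choose a continuous $q$ with $q(\mathsf e)=1$ and $q=0$ outside $U$. Theorem 1.1 gives $h\in\mathcal H$ with $\langle\nabla h,g\rangle\ge1/2$ outside $U$. Choose $\eta_0$ with $2L_hG^2\eta_0\le1/4$. By Lemma 2.1, a step of size $\eta_t\le\eta_0$ taken outside $U$ increases $h$ by at least $\eta_t/4$. So gradient ascent has entered $U$ once its total step size exceeds $4(\max h-\min h)$. By Lemma 6.1, a further total of $1/1000$ takes it to $\mathsf e$, where it stays.

*If $M$ does not halt.* Take the solution from Proposition 5.4(1). On each side choose numbers
$$m_j\ge\tfrac12\sup_\tau|\zeta_j(\tau)|+0.01/n\qquad\text{with}\qquad2\sum_jm_j=0.99.$$
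This is possible because $0.97+0.01\cdot2k/n<0.99$. With $S=\sum_lc_l$, define
$$x_i(j^\pm)=m_j\pm\frac{\zeta_j}2-\frac Sn,\qquad x_i(l)=c_l,\qquad x_i(\mathsf b)=0.01-\frac Sn,\qquad x_i(\mathsf e_i)=0.$$
These numbers are nonnegative and sum to one. Both reserves equal $0.01-0.99/(2k)>0.005$.

With $\lambda_i=\dot S/n$, equation (7) holds for all non-exit actions. Summing it over those actions shows that $\lambda_i$ is at least their average payoff, so $\lambda_i\ge-K$. The exit pays less than $-8(K+1)$. Thus (7) holds for the exit as well, with $\nu_i(\mathsf e_i)=\lambda_i-g_i(\mathsf e_i)\ge0$.

We have found a trajectory in the closed set $Z=\{x:x_1(\mathsf e_1)=x_2(\mathsf e_2)=0\}$. Any weak limit of its time averages is an invariant measure supported on $Z$, and hence a local CCE. Finally, fix any $\tau_0$. By Lemma 2.2, gradient ascent from the same initial point remains close to $Z$ for $\lceil\tau_0/\eta\rceil$ periods whenever $\eta$ is small enough. So no pair $\eta_0,\tau_0$ as in part 1 exists. ∎

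### 6.3 Consequences for equilibrium analysis

*Proof of Corollary 1.3.*

1. Hardness is Theorem 1.2. For membership, let $\mathsf e$ be a strict equilibrium of any rational bimatrix game. Compute a rational $\epsilon>0$ such that each $\mathsf e_i$ is best by a fixed positive margin whenever $x_{-i}(\mathsf e_{-i})\ge1-\epsilon$. Put $q=x_1(\mathsf e_1)+x_2(\mathsf e_2)-2+\epsilon$. As in Lemma 6.1, every trajectory meeting $\{q>0\}$ converges to $\mathsf e$.

   A trajectory that does not converge to $\mathsf e$ therefore yields an invariant measure with $\mathbb E[q]\le0$. Under global convergence, the only invariant measure has $\mathbb E[q]=\epsilon$. By Corollaries 3.3 and 3.6, global convergence holds if and only if $\gamma_k>0$ for some $k$, and we can solve these rational linear programs in turn.

2. In the game of Theorem 1.2, let $K'$ bound all payoffs in absolute value. For a rational $0<\delta<1/4$, give player $i$ the cost
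$$\delta\big(2-u_i(a)/K'\big)+\mathbb I[a_{-i}\ne\mathsf e_{-i}].$$
The indicator does not depend on player $i$'s action, so the dynamics changes only by a rescaling of time. The social cost is positive and at most $6\delta$ at $\mathsf e$. It is at least $1+2\delta$ at every other pure profile, so $\mathsf e$ is optimal. It is at least $2$ on $Z$. The price of anarchy is thus $1$ if $M$ halts, and at least $1/(3\delta)$ otherwise.

3. Take $q=x_1(\mathsf e_1)$. Its best lower bound is $1$ if $M$ halts, and $0$ otherwise. Whether some tangential polynomial of a given degree certifies $1/2$ is a first-order sentence over the reals, which is decidable by Tarski's theorem [Tar51]. A computable degree bound would therefore decide halting.

4. Given such a formula, Tarski's theorem would decide whether every distribution it defines assigns probability above $1/2$ to $\mathsf e$. This holds exactly when $M$ halts. ∎

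## 7 Further Directions & Extensions

Tangential potentials prove every bound that holds across no-regret step sizes, but the degree they require has no computable bound. We close with three questions which these results leave open.

**A prescribed step size, and noise.** Our non-convergent trajectories rely on exact relations between coordinates. We do not claim that they attract nearby points, or that exact gradient ascent with $\eta=1/\sqrt T$ follows them for $T$ periods. Example 3.4 shows that this particular algorithm satisfies bounds with no certificate. Are its true strict bounds, or those of stochastic gradient ascent, recursively enumerable at all?

**Separable potentials.** Our learners share a step size, and our potentials may couple their actions. Potentials depending on a single player give the weaker equilibrium notions of [CDL+25, SFJ26]. Is worst-case performance over those equilibria computable in normal-form games?

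**Small and structured games.** We have not tried to minimise $n_1$ and $n_2$. It would be useful to identify sizes, or classes such as discretised auctions, for which the hierarchy of Section 3.3 converges at a computable rate.
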